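# Uniqueness and Switching Structure of Optimal Sensor Gains for Minimum-Information Estimation of Vector Gauss-Markov Processes with Commuting Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon scheduling of a bounded sensor gain when the cost is the mean-square filtering error plus a multiple of the mutual information. For a stable scalar Gauss-Markov source, the optimal gain is known to be piecewise constant with at most two switches. We treat sources of any dimension $n$, stable or not, under a commutation assumption on the drift and the positive definite noise and initial covariances. Under a trace bound on the gain, we prove that the optimal control is unique and piecewise analytic with finitely many switches. It remains optimal among smooth Lipschitz nonlinear and adaptive sensors obeying the same bound. If the damping and the noise are isotropic, then for any positive definite initial covariance the control is piecewise constant in modal coordinates with at most $n+2$ switches. This bound is attained for every $n\ge2$. A two-dimensional example shows that, without commutation, the number of switches has no bound in terms of $n$.

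## I. Introduction

This paper concerns a sensor whose gain can be varied while it tracks a continuous-time Gauss-Markov process. A higher gain improves the causal estimate, but it also raises the mutual information between the process and the sensor output, which serves as a measure of data rate. For a vector process, the designer must also decide how to divide a limited gain among directions.

Zinage, Tanaka and Ugrinovskii [1] posed this trade-off as an optimal control problem with a trace constraint. For a stable scalar source, they showed that the optimal control is piecewise constant with at most two discontinuities, and they left the vector case open. The journal version [2] uses a spectral constraint. It extends the scalar theorem to any gain bound and proposes a semidefinite relaxation for time-invariant vector gains. Without a gain bound, the infinite-horizon problem reduces to semidefinite programming [3], [4]. In that setting, [3] also asks whether nonlinear sensors can do better.

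Measurement scheduling without an information cost is studied in [5], [6]. For a static Gaussian vector and a class of priors, [7] obtains piecewise constant allocations over growing sets of sources. A similar nesting appears in our isotropic solution.

*Main contributions:* We extend the scalar theorem of [1], [2] to every dimension for sources satisfying the commutation condition of Assumption 1.

1. The optimal control is unique, and the modal Pontryagin conditions are sufficient. No admissible nonlinear or adaptive sensor has a lower cost. This adds to [1], [2] even when $n=1$.
2. Under the trace constraint, the control is piecewise analytic with finitely many switches.
3. For isotropic sources under the trace constraint, we describe all phases of the control and obtain the sharp bound of $n+2$ switches. Under the spectral constraint, the sharp bound is $2n$, and isotropy is not needed.

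We also show that no bound in terms of $n$ holds for general sources.

Section II formulates the problem. Section III proves a sufficient optimality condition, Section IV gives the main result, and Section V concludes.

*Notation:* Random variables are bold, and $\mathbf y_{[0,t]}$ is a path. Mutual information $I$ and differential entropy $h$ are in nats. We write $s^\pm=\max(\pm s,0)$ and denote the coordinate vectors by $e_i$. The inequality $df\le g\,dt$ means that $f(t)-f(t')\le\int_{t'}^t g$ whenever $t'<t$. Controls that agree almost everywhere (a.e.) are identified.

## II. Sensor Design and Problem Statement

The source and the linear sensor are

$$d\mathbf x_t=A\mathbf x_tdt+Bd\mathbf w_t,\qquad d\mathbf y_t=C_t\mathbf x_tdt+d\mathbf v_t,\qquad t\in[0,T].\tag{1}$$

Here $\mathbf x_0\sim\mathcal N(0,X_0)$ and the standard Wiener processes $\mathbf w,\mathbf v$ are independent, and $\mathbf y_0=0$. Put $W=BB^\top$ and $U_t=C_t^\top C_t$. For a given $\gamma>0$, we require $U_t\in\mathcal U$, where $\mathcal U$ is one of

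$$\mathcal U_{\rm tr}=\{U\succeq0:\operatorname{Tr}U\le\gamma\},\qquad \mathcal U_{\rm sp}=\{U:0\preceq U\preceq\gamma I\}.$$

The first set, with $\gamma=1$, is used in [1], and the second in [2].

We also consider sensors of any output dimension of the form

$$d\mathbf y_t=c_t(\mathbf x_t,\mathbf y_{[0,t]})dt+d\mathbf v_t.\tag{2}$$

We assume that $c$ is measurable, that $c_t(0,0)$ is bounded, and that $c_t$ is $C^1$ in $x$ and Lipschitz in $(x,y)$ uniformly in $t$, with the supremum norm on paths. Such a sensor is *admissible* if its Jacobian $\mathbf C_t=\partial_xc_t(\mathbf x_t,\mathbf y_{[0,t]})$ satisfies $\mathbb E[\mathbf C_t^\top\mathbf C_t]\in\mathcal U$ for a.e. $t$.

### A. Performance Criteria

With $\hat{\mathbf x}_t=\mathbb E[\mathbf x_t|\mathbf y_{[0,t]}]$ and a weight $\alpha>0$, the cost of a sensor is

$$J=\int_0^T\mathbb E\|\mathbf x_t-\hat{\mathbf x}_t\|^2dt+2\alpha I(\mathbf x_{[0,T]};\mathbf y_{[0,T]}).$$

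For a linear sensor with error covariance $X_t$, the information equals $\frac12\int_0^T\operatorname{Tr}(U_tX_t)dt$ by Duncan's theorem [8], [2].

### B. Problem Statement

For linear sensors, the problem is therefore

$$\begin{aligned}\min_{U_t\in\mathcal U}\quad&\int_0^T\operatorname{Tr}(X_t+\alpha U_tX_t)\,dt\\ \text{s.t.}\quad&\dot X_t=AX_t+X_tA^\top+W-X_tU_tX_t,\end{aligned}\tag{3}$$

over measurable controls, with $X_0$ given. Write $A=D+\Omega$, with $D$ symmetric and $\Omega$ skew-symmetric.

**Assumption 1.** $W\succ0$ and $X_0\succ0$. The matrices $D,W,X_0$ commute pairwise, and $\Omega$ commutes with $D$ and $W$.

**Remark 1.** No stability is required. The assumption covers every scalar source with $W,X_0>0$. It covers every normal $A$ with $W=I$ when $X_0$ is a positive multiple of $I$ or the stationary covariance. It also covers every $X_0\succ0$ when the source is *isotropic*, meaning $D=aI$ and $W=bI$ with $b>0$.

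Choose an orthogonal $Q$ that diagonalizes $D,W,X_0$, with diagonal entries $a_i,b_i,x_i^0$, and put $R_t=e^{\Omega t}Q$. The orthogonal change of variables $\mathbf x_t\mapsto R_t^\top\mathbf x_t$ preserves the cost and admissibility. It turns the source into independent *modes*

$$d\mathbf x_{i,t}=a_i\mathbf x_{i,t}dt+\sqrt{b_i}\,d\mathbf w_{i,t},\qquad\mathbf x_{i,0}\sim\mathcal N(0,x_i^0).$$

Except in Section IV-D, we impose Assumption 1 and work in these coordinates.

**Remark 2.** Problem (3) is not in convex form, so the symmetry of diagonal data does not by itself give a diagonal optimum. The constraint $U\succeq0$ is convex in $X$, as exploited in [3], [4]. The upper bound on $U$ is convex in $X^{-1}$, as exploited in [6]. In the spirit of the relaxation in [2], we keep both variables and link them by an inequality.

## III. Optimality Condition

### A. Existence and the Minimum Principle

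Let $\Delta=\{u\in\mathbb R^n:\operatorname{diag}(u)\in\mathcal U\}$. If $U_t=\operatorname{diag}(u(t))$, then $X_t=\operatorname{diag}(x(t))$, with each $x_i$ bounded and bounded away from zero. As in [1], Filippov's theorem gives a minimizer among diagonal controls. Pontryagin's principle [9] then gives costates satisfying

$$\dot p_i=(2x_ip_i-\alpha)u_i-2a_ip_i-1,\qquad p_i(T)=0.$$

In terms of the switching functions $s_i=x_i(x_ip_i-\alpha)$, the necessary conditions are

$$\dot x_i=2a_ix_i+b_i-u_ix_i^2,\qquad x_i(0)=x_i^0,\tag{4}$$

$$\dot s_i=F_i(x_i,s_i):=\alpha b_i-x_i^2+2\Big(a_i+\frac{b_i}{x_i}\Big)s_i,\qquad s_i(T)=-\alpha x_i(T),\tag{5}$$

$$u(t)\in\operatorname*{argmax}_{v\in\Delta}\ \sum_is_i(t)v_i\quad\text{a.e.}\tag{6}$$

We call a solution of (4)–(6) an *extremal*. At least one exists. Condition (6) forces $u_i=0$ where $s_i<0$.

### B. A Lower Bound for All Admissible Sensors

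Call $(\xi,\eta,\bar u)$ *feasible* if $\bar u(t)\in\Delta$ a.e. and $\xi_i,\eta_i$ are positive functions of bounded variation with

$$\xi_i\eta_i\ge1,\qquad d\xi_i\le(2a_i\xi_i+b_i)dt,\qquad d\eta_i\le(\bar u_i-2a_i\eta_i-b_i\eta_i^2)dt.\tag{7}$$

Define

$$L_\tau(\xi,\eta)=\sum_i\Big[\int_\tau^T(\xi_i+\alpha b_i\eta_i)dt-\alpha\log\xi_i(T)\Big],\qquad J_0=\alpha\sum_i(2a_iT+\log x_i^0).$$

For a diagonal control, $(x,1/x,u)$ is feasible. Since $u_ix_i=2a_i+b_i/x_i-\frac d{dt}\log x_i$, its cost is

$$J=L_0(x,1/x)+J_0.\tag{8}$$

The next lemma combines the path perturbation behind the Bobrovsky–Zakai bound [10] with the link between Shannon and Fisher information found by Mayer-Wolf and Zakai [11]. We prove the form that we need.

**Lemma 1.** Every admissible sensor yields a feasible triple with $\xi_i(0)=1/\eta_i(0)=x_i^0$ and $J\ge L_0(\xi,\eta)+J_0$. For a linear sensor, $\xi_i=(X_t)_{ii}$ and $\eta_i=(X_t^{-1})_{ii}$.

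*Proof.* Put $\xi_i(t)=\mathbb E(\mathbf x_{i,t}-\hat{\mathbf x}_{i,t})^2$ and $\bar u_i(t)=\mathbb E\|\mathbf C_te_i\|^2$. Then $\bar u(t)\in\Delta$, since it is the diagonal of a matrix in $\mathcal U$.

*Step 1: the score.* Fix $i$. A test function is a bounded measurable $\varphi(x,y)$ that is continuous in $x_i$. A score at time $t$ is a square-integrable function $\boldsymbol\rho_t$ of $(\mathbf x_t,\mathbf y_{[0,t]})$ such that

$$\frac d{d\epsilon}\Big|_{\epsilon=0}\mathbb E\varphi(\mathbf x_t+\epsilon e_i,\mathbf y_{[0,t]})=\mathbb E[\varphi(\mathbf x_t,\mathbf y_{[0,t]})\boldsymbol\rho_t]\tag{9}$$

for all test functions. It is unique if it exists, and we put $\eta_i(t)=\mathbb E\boldsymbol\rho_t^2$. At time zero, $\boldsymbol\rho_0=\mathbf x_{i,0}/x_i^0$. For a linear sensor, $\boldsymbol\rho_t=e_i^\top X_t^{-1}(\mathbf x_t-\hat{\mathbf x}_t)$.

Suppose that a score exists at $t'<t$. Take a positive $\theta\in C^1[t',t]$ with $\theta(t)=1$, and put $\mathbf x^\epsilon=\mathbf x+\epsilon\theta e_i$. Let $\mathbf Z^\epsilon$ be the stochastic exponential, over $[t',t]$, of

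$$-\epsilon\int\frac{\dot\theta-a_i\theta}{\sqrt{b_i}}d\mathbf w_i+\int[c(\mathbf x^\epsilon,\mathbf y)-c(\mathbf x,\mathbf y)]^\top d\mathbf v.$$

The integrands are uniformly $O(\epsilon)$. By Girsanov's theorem, $(\mathbf x^\epsilon,\mathbf y)$ obeys the original equations under the measure with density $\mathbf Z^\epsilon$.

Let $f(x,y)$ be the expectation of $\varphi(\mathbf x_t,\mathbf y_{[0,t]})$ when the system starts at $t'$ from state $x$ and past output $y$. Then

$$\mathbb E_{x,y}[\mathbf Z^\epsilon\varphi(\mathbf x_t+\epsilon e_i,\mathbf y_{[0,t]})]=f(x+\epsilon\theta(t')e_i,y).\tag{10}$$

Moreover, as $\epsilon\to0$, $(1-\mathbf Z^\epsilon)/\epsilon$ converges in $L^2$ to

$$\boldsymbol\zeta=\int_{t'}^t\frac{\dot\theta-a_i\theta}{\sqrt{b_i}}d\mathbf w_i-\int_{t'}^t\theta\,(\mathbf Ce_i)^\top d\mathbf v.$$

In particular, (10) shows that $f$ is a test function. Averaging (10) and differentiating at $\epsilon=0$ gives (9) with

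$$\boldsymbol\rho_t=\mathbb E[\theta(t')\boldsymbol\rho_{t'}+\boldsymbol\zeta\,|\,\mathbf x_t,\mathbf y_{[0,t]}].$$

Since $\boldsymbol\rho_{t'}$ and $\boldsymbol\zeta$ are orthogonal,

$$\eta_i(t)\le\theta(t')^2\eta_i(t')+\int_{t'}^t\Big[\frac{(\dot\theta-a_i\theta)^2}{b_i}+\bar u_i\theta^2\Big]d\tau.\tag{11}$$

Taking $t'=0$ and $\theta=1$ shows that the score always exists and that $\eta_i$ is bounded.

*Step 2: feasibility.* Put $\delta=t-t'$ and take $\theta(\tau)=e^{(a_i+b_i\eta_i(t'))(\tau-t)}$ in (11). Uniformly in $t'$,

$$\eta_i(t)-\eta_i(t')\le\int_{t'}^t\bar u_i\,d\tau-\delta\,[2a_i\eta_i(t')+b_i\eta_i(t')^2]+O(\delta^2).$$

Comparing $\hat{\mathbf x}_{i,t}$ with the predictor $e^{a_i\delta}\hat{\mathbf x}_{i,t'}$ gives

$$\xi_i(t)-\xi_i(t')\le\delta\,[2a_i\xi_i(t')+b_i]+O(\delta^2).$$

Both functions become nonincreasing after subtracting a linear function, so they have bounded variation. Summing over fine partitions proves the two differential inequalities in (7).

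Next, take $\varphi=N\tanh((x_i-\hat x_{i,t})/N)$ in (9) and let $N\to\infty$. This gives $\mathbb E[(\mathbf x_{i,t}-\hat{\mathbf x}_{i,t})\boldsymbol\rho_t]=1$, so $\xi_i\eta_i\ge1$ by Cauchy–Schwarz.

*Step 3: the information.* Put $I_t=I(\mathbf x_{[0,T]};\mathbf y_{[0,t]})$. We may assume $I_T<\infty$, so that the entropies below are finite. Define

$$K(t)=I_t+h(\mathbf x_t|\mathbf y_{[0,t]})-t\sum_ia_i.$$

The chain rule and data processing give

$$I_{t+\delta}-I_t\ge h(\mathbf x_{t+\delta}|\mathbf y_{[0,t]})-h(\mathbf x_{t+\delta}|\mathbf y_{[0,t+\delta]}).$$

Each $e^{-a_i\delta}\mathbf x_{i,t+\delta}$ equals $\mathbf x_{i,t}$ plus independent Gaussian noise of variance at least $b_i\delta'$, where $\delta'=\min_i\int_0^\delta e^{-2a_i\tau}d\tau$. With an independent $\mathbf n\sim\mathcal N(0,\operatorname{diag}(b))$, it follows that

$$K(t+\delta)-K(t)\ge h(\mathbf x_t+\sqrt{\delta'}\mathbf n|\mathbf y_{[0,t]})-h(\mathbf x_t|\mathbf y_{[0,t]})=\frac12\sum_ib_i\int_0^{\delta'}\eta_i^\tau\,d\tau.$$

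Here $\eta_i^\tau$ is the mean Fisher information in direction $e_i$ of $\mathbf x_t+\sqrt\tau\mathbf n$ given $\mathbf y_{[0,t]}$. The equality is the integrated de Bruijn identity [12], [13], which holds for laws with finite second moment and entropy, applied to the conditional law.

For bounded $\varphi$ that are $C^1$ in $x$ with bounded gradient,

$$\eta_i^\tau\ge\mathbb E\big[(2\partial_i\varphi-\varphi^2)(\mathbf x_t+\sqrt\tau\mathbf n,\mathbf y_{[0,t]})\big]\longrightarrow\mathbb E[2\varphi\boldsymbol\rho_t-\varphi^2]\quad(\tau\downarrow0).$$

Such functions are dense in $L^2$, so $\liminf_{\tau\downarrow0}\eta_i^\tau\ge\eta_i(t)$. Thus $K$ is nondecreasing, with lower right derivative at least $\frac12\sum_ib_i\eta_i(t)$. Hence $K(T)-K(0)\ge\frac12\sum_ib_i\int_0^T\eta_i$.

Finally, $K(0)=\frac12\sum_i\log(2\pi ex_i^0)$ and $h(\mathbf x_T|\mathbf y_{[0,T]})\le\frac12\sum_i\log(2\pi e\xi_i(T))$. These give $J\ge L_0+J_0$. ∎

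### C. Sufficiency of the Canonical Equations

Given an extremal $(x,s,u)$, define

$$\sigma_i=s_i^+,\qquad m_i=s_i^-/x_i^2,\qquad\Phi_t(\xi,\eta)=\sum_i[m_i(t)\xi_i(t)+\sigma_i(t)\eta_i(t)].$$

**Lemma 2.** For every $\tau\in[0,T)$ and every feasible triple,

$$(L_\tau+\Phi_\tau)(\xi,\eta)\ge(L_\tau+\Phi_\tau)(x,1/x).$$

Equality requires $\xi=x$ and $\eta=1/x$ a.e. on $[\tau,T]$.

*Proof.* We omit the index $i$. Put $q=1$ where $s\ge0$, and $q=\alpha b/x^2$ where $s<0$. The Lipschitz functions $m,\sigma$ satisfy

$$1-\dot m-2am=q,\qquad\alpha b-\dot\sigma+2a\sigma=qx^2-2b\sigma/x\quad\text{a.e.}\tag{12}$$

Where $s>0$, this is (5). Where $s<0$, it follows from (4) and (5) with $u=0$. At a.e. point where $s=0$, we have $\dot s=\dot m=\dot\sigma=0$, and hence $x^2=\alpha b$.

Multiply the differential inequalities in (7) by $m$ and $\sigma$, and integrate by parts. Using (12), $\sigma(T)=0$ and $m(T)=\alpha/x(T)$, we obtain

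$$\begin{aligned}(L_\tau+\Phi_\tau)(\xi,\eta)\ge{}&\sum_i\int_\tau^T\Big[q(\xi+x^2\eta)+b\sigma\Big(\eta^2-\frac{2\eta}x\Big)-\sigma\bar u-mb\Big]dt\\&+\alpha\sum_i\Big[\frac{\xi(T)}{x(T)}-\log\xi(T)\Big].\end{aligned}$$

For $(x,1/x,u)$ this is an equality, because $mu=0$. That triple also minimizes each part of the right side:

- $\xi+x^2\eta\ge2x\sqrt{\xi\eta}\ge2x$, with equality only if $\xi=x$ and $\eta=1/x$.
- $\eta^2-2\eta/x$ is least at $\eta=1/x$, and the terminal term is least at $\xi(T)=x(T)$.
- $\sum_i\sigma_i\bar u_i\le\sum_i\sigma_iu_i$ by (6), since setting coordinates to zero does not leave $\Delta$.

As $q>0$, the equality statement follows too. ∎

## IV. Optimal Solution in the Vector Case

For an isotropic source, order the modes so that $x_1^0\ge\dots\ge x_n^0$, and put

$$\bar x=\sqrt{\alpha b},\qquad u^\star=2a/\bar x+1/\alpha.$$

Our main result is the following.

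**Theorem 1.** Let Assumption 1 hold, and let $\alpha,\gamma,T>0$.

**(i)** For either constraint set, there is exactly one extremal $(x,s,u)$. In the original coordinates, the unique optimal control of (3) is $U_t^\star=R_t\operatorname{diag}(u(t))R_t^\top$. A linear sensor with $C_t^\top C_t=U_t^\star$ minimizes $J$ over all admissible sensors (2).

**(ii)** For $\mathcal U_{\rm tr}$, the horizon splits into finitely many intervals, inside each of which $u$ is real-analytic and the set $\{i:u_i>0\}$ is constant.

**(iii)** For $\mathcal U_{\rm tr}$ and an isotropic source, there are a nondecreasing positive integer function $k(t)$ and times $0\le t_a\le t_b\le t_c<T$ such that $u_j=0$ for $j>k(t)$ and

$$u_1=\dots=u_{k(t)}=\begin{cases}0\text{ throughout, or }\gamma/k(t)\text{ throughout},&0<t<t_a,\\ u^\star,&t_a<t<t_b,\\ \gamma/k(t),&t_b<t<t_c,\\ 0,&t_c<t<T.\end{cases}\tag{13}$$

If $X_0$ has $r$ distinct eigenvalues, then $u$ is piecewise constant with at most $r+2\le n+2$ discontinuities, and with at most two if $r=1$. For every $n\ge2$, the bound $n+2$ is attained.

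**(iv)** For $\mathcal U_{\rm sp}$, the control $u$ is piecewise constant with at most $2n$ discontinuities. This bound is attained for every $n$.

The case $n=1$, $a<0$, $b=1$ recovers the scalar theorems of [1], [2].

*Proof.* Fix any extremal. The triple that Lemma 1 assigns to an admissible sensor has the same value of $\Phi_0$ as $(x,1/x)$. Lemmas 1 and 2, together with (8), show that the extremal minimizes $J$.

If another linear control is optimal, equality in Lemma 2 gives $(X_t)_{ii}=x_i$ and $(X_t)_{ii}(X_t^{-1})_{ii}=1$. The equality case of Cauchy–Schwarz makes each $e_i$ an eigenvector of $X_t$. Thus $X_t=\operatorname{diag}(x(t))$, and the Riccati equation determines $U_t$. The linear equation (5) then determines $s$. This proves (i).

Part (ii) is proved in Section IV-A. Section IV-B proves the structure and the bounds in (iii) and (iv), and Section IV-C shows that the bounds are attained. ∎

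### A. Switching Behavior

Let $\mathcal U=\mathcal U_{\rm tr}$. Represent the unused gain by an extra index $0$, with $s_0\equiv0$ and $u_0=\gamma-\sum_{i\ge1}u_i$. Put $\lambda=\max_{0\le i\le n}s_i$ and $d_i=\lambda-s_i\ge0$. Condition (6) becomes

$$u_i\ge0,\qquad\sum_{i=0}^nu_i=\gamma,\qquad u_id_i=0\quad\text{a.e.}\tag{14}$$

By (5), each $\dot s_i$ is Lipschitz. Hence $\lambda$ and $d_i$ are semiconvex, that is, convex after adding a multiple of $t^2$. Therefore $d_i$ is convex on any interval where $\ddot d_i\ge0$ a.e. Also, $\dot d_i=\ddot d_i=0$ a.e. on $\{d_i=0\}$.

We exclude accumulating switches by comparing leading Taylor terms. This technique is also used for unilateral mechanics and complementarity systems [14], [15].

**Lemma 3.** Every $t_*\in[0,T)$ has an interval $(t_*,t_*+\epsilon)$ on which each $d_i$ is either identically zero or strictly positive. On this interval, $u$ agrees with a function that is analytic near its closure. The same holds to the left of every $t_*\in(0,T]$.

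*Proof.* Translate $t_*$ to zero. All estimates below hold a.e. for small $t>0$.

Call $i$ *attached* if $d_i\equiv0$ on some $(0,\epsilon)$, *detached* if $d_i>0$ on some $(0,\epsilon)$, and *oscillating* otherwise. An oscillating index has excursions arbitrarily close to zero: intervals on which $d_i>0$, with $d_i=0$ at both ends. The function $d_i$ cannot be convex on an excursion.

Detached indices have $u_i=0$, and we discard them. At least one index remains. For each remaining index, zeros of $d_i$ accumulate at zero, so $d_i(0)=\dot d_i(0+)=0$. The pairs $z_i=(s_i,\dot s_i)$ thus share an initial value $z_*$, and $s_i(0)\ge0$.

For $i\ge1$, we have $\partial_xF_i=-2(x_i+b_is_i/x_i^2)<0$ at time zero. By the implicit function theorem, $x_i$ is locally an analytic function of $z_i$. Differentiating (5) gives

$$\ddot s_i=g_i(z_i)+\beta_i(z_i)u_i,\qquad\beta_i=2(x_i^3+b_is_i)>0,\tag{15}$$

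with $g_i,\beta_i$ analytic. For $i=0$, put $g_0=\beta_0=0$.

*Step 1: some index is attached.* Choose $j$ minimizing $g_j(z_*)$, taking $j=0$ if possible. Where $d_j>0$, we have $u_j=0$, and some $l\ne j$ has $u_l\ge\gamma/n$. Then

$$\ddot d_j=\ddot s_l-\ddot s_j=g_l(z_*)-g_j(z_*)+\beta_l(z_*)u_l+o(1)>0.$$

Indeed, either $l\ge1$ and $\beta_l>0$, or $l=0$ and $g_l(z_*)>g_j(z_*)$. Thus $j$ has no excursions near zero and is attached.

*Step 2: a reference arc.* Let $\mathcal A$ and $\mathcal O$ be the sets of attached and oscillating indices. Put $\nu=\sum_{j\in\mathcal O}u_j$ and $z=(\lambda,\dot\lambda)$, which is Lipschitz by Step 1. Equations (14) and (15) give

$$\ddot\lambda=\Lambda(z)-\kappa(z)\nu.$$

Here $\Lambda=\kappa=0$ if $0\in\mathcal A$, and otherwise

$$\kappa=\Big(\sum_{i\in\mathcal A}\frac1{\beta_i}\Big)^{-1},\qquad\Lambda=\kappa\Big(\gamma+\sum_{i\in\mathcal A}\frac{g_i}{\beta_i}\Big).$$

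Let $\ell$ be the analytic solution of $\ddot\ell=\Lambda(\ell,\dot\ell)$ starting from $z_*$. By Gronwall's inequality,

$$E:=\|z-(\ell,\dot\ell)\|=O\Big(\int_0^t\nu\Big).$$

For $j\in\mathcal O$, define the analytic function $f_j(t)=(\Lambda-g_j)(\ell,\dot\ell)$. Then

$$\ddot d_j=f_j-\kappa\nu-\beta_ju_j+O(E+|d_j|+|\dot d_j|).\tag{16}$$

Where $\nu>0$, let $l\in\mathcal O$ have the largest $u_l$. Then $u_l\ge\nu/n$ and $d_l=\dot d_l=\ddot d_l=0$, so

$$(\kappa+\beta_l/n)\,\nu\le f_l+O(E).\tag{17}$$

The coefficient on the left is bounded away from zero, because $\kappa=0$ only if $0\in\mathcal A$, in which case $l\ge1$.

*Step 3: no index oscillates.* Suppose that $\mathcal O\ne\emptyset$. If all $f_j$ vanish identically, then (17), (16) and Gronwall's inequality give $\nu=E=d_j=0$, a contradiction.

Otherwise, write $f_j=\omega_jt^M+O(t^{M+1})$, with a common integer $M\ge0$ and not all $\omega_j$ zero. The same inequalities give

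$$\nu=O(t^M),\qquad E+|d_j|+|\dot d_j|=O(t^{M+1}).$$

If some $\omega_j<0$, then (16) makes $d_j$ negative, which is impossible. So all $\omega_j\ge0$.

Choose $j$ maximizing $\omega_j$, again taking $j=0$ if possible. Then $\omega_j>0$. Where $d_j>0$ and $\nu>0$, the index $l$ in (17) differs from $j$, and

$$\kappa\nu\le\frac{\kappa}{\kappa+\beta_l/n}\,\omega_lt^M+O(t^{M+1})\le\omega't^M+O(t^{M+1})$$

for a constant $\omega'\in[0,\omega_j)$. Indeed, either $l\ge1$ and the fraction is bounded away from one, or $l=0$ and $\omega_l<\omega_j$. The resulting bound on $\kappa\nu$ also holds where $\nu=0$.

By (16), $\ddot d_j\ge(\omega_j-\omega')t^M+O(t^{M+1})>0$ wherever $d_j>0$. This excludes excursions, a contradiction.

Hence $\mathcal O=\emptyset$ and $\lambda=\ell$. For $i\in\mathcal A\setminus\{0\}$, the control is the analytic function

$$u_i=\frac{\Lambda-g_i}{\beta_i}(\ell,\dot\ell).$$

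Time reversal preserves the form of (14) and (15), so the argument also applies on the left. ∎

Compactness now gives a finite partition of $[0,T]$ such that $u$ extends analytically across the ends of each piece. On each piece, $u_i$ either vanishes identically or has finitely many zeros. Adding those zeros to the partition proves Theorem 1(ii).

### B. Phase Analysis for Isotropic Sources

Let $\mathcal U=\mathcal U_{\rm tr}$, $a_i=a$ and $b_i=b$.

*1) Ordering of the modes:* We first determine which modes are observed.

**Lemma 4.** Let $\tau<T$. If $x_i(\tau)=x_j(\tau)$, then modes $i$ and $j$ have the same $x$, $s$ and $u$ on $[\tau,T]$. If $x_i(\tau)>x_j(\tau)$ and $s_j(\tau)\ge0$, then $s_i(\tau)>s_j(\tau)$.

*Proof.* Exchanging $i$ and $j$ in $(x,1/x,u)$ gives a feasible triple with the same $L_\tau$. By Lemma 2, at time $\tau$,

$$(x_i-x_j)\Big[m_j-m_i+\frac{\sigma_i-\sigma_j}{x_ix_j}\Big]\ge0,$$

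with equality only if $x_i\equiv x_j$ on $[\tau,T]$. Together with (4) and (5), this proves the first claim. In the second case the inequality is strict and $m_j=0$, so $\sigma_i>\sigma_j$. ∎

The variances therefore keep their order, and ties are permanent. The number $k(t)=\#\{i:x_i(t)=x_1(t)\}$ is nondecreasing, with at most $r-1$ jumps. For $j>k(t)$, either $s_j<0$ or $s_j<s_1$, so $u_j=0$.

At a.e. point where $s_1=0$, equation (5) gives $x_1=\bar x$, and then (4) gives $u_1=u^\star$. Hence, a.e.,

$$u_1=\dots=u_k=\begin{cases}0,&s_1<0,\\u^\star,&s_1=0,\\\gamma/k,&s_1>0.\end{cases}\tag{18}$$

*2) Order of the phases:* Equations (4) and (5) can be written as

$$\frac d{dt}(x_i-\bar x)=\bar x^2(u^\star-u_i)+[2a-u_i(x_i+\bar x)](x_i-\bar x),$$

$$\dot s_i=\bar x^2-x_i^2+2(a+b/x_i)s_i.$$

Positive integrating factors give two sign rules, valid for any control:

- **(R1)** $x_i-\bar x$ has the sign of a function whose derivative has the sign of $u^\star-u_i$.
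- **(R2)** $s_i$ has the sign of a function whose derivative has the sign of $\bar x-x_i$.

Consider an interval $(t',t'')$ on which $s_1\ne0$, with $s_1(t')=s_1(t'')=0$.

Suppose that $s_1<0$ there. By (R2), $x_1$ is above $\bar x$ at some time in the interval and below it at a later one. Since $u_1=0$, (R1) forces $u^\star<0$. Then (R1) keeps $x_1<\bar x$ on $[t'',T]$, and (R2) gives $s_1(T)>0$. This contradicts (5).

Hence $s_1>0$ there, and $x_1$ passes from below $\bar x$ to above it. By (R1), $u^\star>\gamma/k$ at some time during this passage. From then on $u_1\le\gamma/k<u^\star$, since $k$ is nondecreasing. Thus $x_1>\bar x$ on $[t'',T]$ and $s_1<0$ on $(t'',T]$.

So there is at most one such interval. If it exists, it ends at the last zero of $s_1$, and $nu^\star>\gamma$.

Let $t_a$ and $t_c$ be the first and last zeros of $s_1$. Let $(t_b,t_c)$ be the interval just described, with $t_b=t_c$ if there is none. If $s_1$ has no zero, it is negative throughout, and we set all three times to zero. Now (18) gives (13).

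*3) Number of switches:* Discontinuities occur only at $t_a,t_b,t_c$ and at jumps of $k$, so there are at most $r+2$. If $r=1$, then $k\equiv n$. In that case $t_a<t_b$ requires $nu^\star\le\gamma$, whereas $t_b<t_c$ requires $nu^\star>\gamma$. At most two of the three times are therefore distinct.

For $\mathcal U_{\rm sp}$, we have $\Delta=[0,\gamma]^n$, and (4)–(6) separate into $n$ scalar systems for arbitrary $a_i,b_i$. Each is covered by the case $n=r=1$. This gives the bound $2n$.

### C. Solutions Attaining the Bounds

Let $n\ge2$, and take isotropic parameters with

$$(n-1)u^\star<\gamma<nu^\star.$$

For example, take $b=\gamma=1$, any $a<0$, and a suitable $\alpha$. Choose $\bar x>x_1^0>\dots>x_n^0>0$. Without observation, the variances increase and reach $\bar x$ at times $\tau_1<\dots<\tau_n$. We construct a horizon $T$ and an extremal, which is optimal by Theorem 1(i).

Fix $t_b\in(\tau_{n-1},\tau_n)$. Before $t_b$, put $u_j=u^\star$ for $t\ge\tau_j$ and $u_j=0$ otherwise. After $t_b$, divide $\gamma$ equally among the modes of largest variance. The first $n-1$ variances fall below $\bar x$ and meet $x_n$ at a time $t_m\in(t_b,\tau_n)$.

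Solve the differential equation in (5) with $s_1(t_b)=0$. By (R2), $s_1$ is negative before $\tau_1$, zero on $[\tau_1,t_b]$, and positive on $(t_b,t_m]$.

As $t_b\uparrow\tau_n$, the pair $(x_1,s_1)$ converges on $[\tau_n,\tau_n+1]$ to the solution starting from $(\bar x,0)$ with $u_1=\gamma/n<u^\star$. For that solution, $s_1<0$ after $\tau_n$. So, for $t_b$ close to $\tau_n$, the function $s_1$ has a first zero $t_c$ after $t_m$, and $x_1(t_c)\ge\bar x$.

Put $u=0$ after $t_c$. The sign rules give $s_1<0$ from then on. The costate obeys $\dot p_1=-(1+2ap_1)$, with $0<p_1(t_c)\le\alpha/\bar x$. The function $1+2ap$ is positive on $[0,\alpha/\bar x]$, since its endpoint values are $1$ and $\alpha u^\star$. Hence $p_1$ reaches zero at a finite time, which we take as $T$.

It remains to check (6) for the other modes. Each $s_j$ agrees with $s_1$ once $x_j$ has joined $x_1$. For $j<n$, we have $s_j(\tau_j)=0$, so (R2) gives $s_j<0$ earlier. On $[t_b,t_m)$,

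$$\frac d{dt}(s_1-s_n)=[F_1(x_1,s_1)-F_1(x_n,s_1)]+2(a+b/x_n)(s_1-s_n).$$

The bracket is negative, because $x_1>x_n$ and $s_1\ge0$. Since $s_1-s_n$ vanishes at $t_m$, it is positive on $[t_b,t_m)$. In particular $s_n(t_b)<0$, and (R2) gives $s_n<0$ before $t_b$.

Thus (6) holds. The control jumps at the $n+2$ distinct times

$$\tau_1,\ \dots,\ \tau_{n-1},\ t_b,\ t_m,\ t_c.$$

At $t_b$, the sensor goes to full gain in anticipation of the last mode. The scalar problem has no such passage from the intermediate gain to saturation.

For $\mathcal U_{\rm sp}$, take $b_i=1$ and distinct $a_i$ with $0<u_i^\star:=2a_i/\sqrt\alpha+1/\alpha<\gamma$. Choose $x_i^0<\sqrt\alpha$ so that the unobserved variances reach $\sqrt\alpha$ at distinct times $\tau_i$. For large $T$, put $u_i=u_i^\star$ between $\tau_i$ and

$$T-\int_0^{\sqrt\alpha}\frac{dp}{1+2a_ip},$$

and $u_i=0$ elsewhere, as in Subcase B-3 of [1]. The sign rules, applied to each mode, show that this is an extremal. Its $2n$ switching times are distinct. This completes the proof of Theorem 1.

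### D. Sources without Commutation

**Proposition 1.** Let $n=2$, $\alpha=3$ and

$$A=\begin{bmatrix}-1/2&1\\-1&-1/2\end{bmatrix},\qquad W=\begin{bmatrix}3&1\\1&2\end{bmatrix},\qquad X_0=\begin{bmatrix}7/2&0\\0&3/2\end{bmatrix}.$$

For either constraint set and every $N$, there are $T,\gamma>0$ such that every optimal control of (3) alternates at least $N$ times between intervals with $U_t=0$ and intervals with $\operatorname{Tr}U_t\ge\gamma$.

*Proof.* By the matrix minimum principle [1], [2], an optimal $U_t$ maximizes $\operatorname{Tr}(S_tU)$ over $\mathcal U$ a.e. Here $S=XPX-\alpha X$ and

$$\dot P=PXU+UXP-PA-A^\top P-I-\alpha U,\qquad P_T=0.$$

For $U\equiv0$, we have $P_t=(1-e^{t-T})I$ and

$$X_t=\operatorname{diag}(3,2)+\tfrac12e^{At}\operatorname{diag}(1,-1)e^{A^\top t}.$$

At $t_j=j\pi/2$, this equals $\operatorname{diag}(3+\epsilon_j,2-\epsilon_j)$ with $\epsilon_j=(-1)^je^{-t_j}/2$. Fix $T$ sufficiently large. Then, for $0\le j\le N$, the matrix $S_{t_j}$ is negative definite for odd $j$ and has a positive eigenvalue for even $j$.

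As $\gamma\to0$, the pair $(X,P)$ converges to this solution, uniformly in time and over all controls. For small $\gamma$, both properties therefore persist near the times $t_j$. The first forces $U_t=0$, and the second forces $\operatorname{Tr}U_t\ge\gamma$. ∎

Multiplying $W$, $X_0$ and $\alpha$ by $\gamma$ gives an equivalent example with gain bound one, the normalization of [1].

## V. Conclusion and Future Work

For vector sources satisfying Assumption 1, we proved that the optimal control is unique, switches finitely often, and cannot be improved by an admissible nonlinear or adaptive sensor. For $n\ge2$, the scalar bound of two switches becomes $n+2$ for isotropic sources under the trace constraint, and $2n$ under the spectral constraint. Both bounds are sharp.

Two questions remain open. Theorem 1(ii) gives no bound in terms of $n$ alone for anisotropic commuting sources under the trace constraint. Without commutation, Proposition 1 rules out such a bound, but we have not settled uniqueness or finiteness of switching.

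## References

[1] V. Zinage, T. Tanaka, and V. Ugrinovskii, "Optimal sensor gain control for minimum-information estimation of continuous-time Gauss-Markov processes," arXiv:2109.13854, 2021.

[2] T. Tanaka, V. Zinage, V. Ugrinovskii, and M. Skoglund, "Continuous-time channel gain control for minimum-information Kalman-Bucy filtering," *IEEE Trans. Automatic Control*, pp. 7255–7262, 2024; arXiv:2202.02880.

[3] T. Tanaka, M. Skoglund, and V. Ugrinovskii, "Optimal sensor design and zero-delay source coding for continuous-time vector Gauss-Markov processes," *IEEE Conf. Decision and Control*, pp. 3992–3997, 2017.

[4] T. Cuvelier, R. Ogden, and T. Tanaka, "Minimum bitrate neuromorphic encoding for continuous-time Gauss-Markov processes," arXiv:2309.06504, 2023.

[5] R. K. Mehra, "Optimization of measurement schedules and sensor designs for linear dynamic systems," IIASA Research Memorandum RM-76-015, 1976.

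[6] J. Le Ny, E. Feron, and M. A. Dahleh, "Scheduling Kalman filters in continuous time," arXiv:0810.5148, 2008.

[7] A. Liang, X. Mu, and V. Syrgkanis, "Dynamically aggregating diverse information," *Econometrica*, vol. 90, 2022.

[8] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Applied Mathematics*, vol. 19, pp. 215–220, 1970.

[9] D. Liberzon, *Calculus of Variations and Optimal Control Theory: A Concise Introduction*. Princeton University Press, 2011.

[10] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Information Theory*, vol. 22, 1976.

[11] E. Mayer-Wolf and M. Zakai, "On a formula relating the Shannon information to the Fisher information for the filtering problem," in *Filtering and Control of Random Processes*. Springer, 1984.

[12] A. R. Barron, "Entropy and the central limit theorem," *Annals of Probability*, vol. 14, 1986.

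[13] E. A. Carlen and A. Soffer, "Entropy production by block variable summation and central limit theorems," *Communications in Mathematical Physics*, vol. 140, 1991.

[14] P. Ballard, "The dynamics of discrete mechanical systems with perfect unilateral constraints," *Archive for Rational Mechanics and Analysis*, vol. 154, 2000.

[15] J. Shen and J.-S. Pang, "Linear complementarity systems: Zeno states," *SIAM J. Control and Optimization*, vol. 44, 2005.
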